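\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bDe}{\mathbf{\Delta}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\T}{\intercal}
\newcommand{\eqd}{\stackrel{d}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{Non-Separability of Two Dependent Sources:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adaptive blind separation of two dependent sources whose joint
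pdf is even in each variable. Moustakides, Salib and Basioti showed that their
class of algorithms fails exactly when this pdf is elliptical. We give a short
new proof. By linear algebra, either some algorithm is stable or a
one-parameter group of linear maps preserves the source distribution, and such
a group must consist of the rotations of an ellipse. The argument never
differentiates the pdf. It therefore establishes the theorem with no
smoothness, boundedness or moment assumption.
\end{abstract}

\section{Introduction and Background}
In blind source separation (BSS) one observes mixtures of unknown signals and
tries to undo the mixing. With two sources $S_t=[s_1(t),s_2(t)]^\T$ and an
unknown invertible matrix $\bA$, the data are $X_t=\bA S_t$. An adaptive
algorithm maintains a separating matrix $\bB_t$ through
\begin{equation}
\bB_t=\bB_{t-1}-\mu\bH(\bB_{t-1}X_t)\bB_{t-1},
\label{eq:B}
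\end{equation}
where $\mu>0$ is the step size and $\bH(Z)=[\h_{ij}(z_1,z_2)]$ is a $2\times2$
matrix function chosen by the designer \cite{CL,MSB}. In terms of
$\bC_t=\bB_t\bA$ the update reads
\begin{equation}
\bC_t=\bC_{t-1}-\mu\bH(\bC_{t-1}S_t)\bC_{t-1}.
\label{eq:C}
\end{equation}
The aim is to reach a \textit{non-mixing} matrix, that is, an invertible matrix
which is diagonal or anti-diagonal.

Moustakides, Salib and Basioti \cite{MSB} study \eqref{eq:C} when the sources
may be dependent but their joint pdf has \textit{quadrantal symmetry},
\begin{equation}
\f(-s_1,s_2)=\f(s_1,-s_2)=\f(s_1,s_2).
\label{eq:quad}
\end{equation}
They allow any $\bH$ such that
\begin{equation}
\begin{split}
&\h_{11},\h_{22}\ \text{are even in each argument},\\
&\h_{12},\h_{21}\ \text{are odd in each argument},
\end{split}
\label{eq:parity}
\end{equation}
and call the sources non-separable if no such $\bH$ yields a stable non-mixing
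equilibrium. Their main result is the following, where A2 collects the
regularity used in its proof.

\begin{theorem}\label{th:1}
Suppose that:\\
A1. The joint pdf $\f$ satisfies \eqref{eq:quad}.\\
A2. $\f$ is bounded and differentiable, decays fast enough for integration by
parts, and the functions $s_i\,\partial_j\f/\f$ have finite second moments.\\
Then the sources are non-separable if and only if
\begin{equation}
\f(s_1,s_2)=\omega(K_2s_1^2+K_1s_2^2)
\label{eq:ell}
\end{equation}
for some function $\omega$ and constants $K_1,K_2>0$.
\end{theorem}

\begin{proof}
See \cite[Theorem 2]{MSB}.
\end{proof}

That proof, the only one we know of, linearizes the algorithm entry by entry
and integrates by parts to obtain two stability matrices. It then builds $\bH$
from the scores $\partial_j\f/\f$, so that these become Gram matrices up to
sign. A singular Gram matrix gives one of two partial differential equations
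for $\f$. Both are solved, and two separate integrability arguments discard the
solutions that are not elliptical.

\section{Proposed Approach}
We prove Theorem~\ref{th:1} afresh, using none of the results of \cite{MSB}.
There are two gains.
\begin{itemize}
\item The proof is short. Instead of choosing one $\bH$ and analyzing it, we
ask which linearizations can be obtained as $\bH$ varies. They form a linear
space, and this observation replaces the scores, the stability matrices and the
differential equations for $\f$. A single invariant ellipse then replaces the
case analysis.
\item Assumption A2 disappears. The theorem holds for every pdf with quadrantal
symmetry.
\end{itemize}

Several ingredients have a history. For independent sources, the idea of
stabilizing an algorithm by normalizing its Jacobian to the identity is due to
Amari, Chen and Cichocki \cite{ACC}; see also \cite{Am}, and \cite{KM} for
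estimating functions of sources with dependent variances. That a rotational
symmetry prevents separation is folklore. It is noted for elliptical sources by
Mesters and Zwiernik \cite{MZ}, who obtain identifiability from generic
reflection-invariant moment tensors, and it appears as a neutral direction of
the dynamics for Gaussian pairs in \cite{Fo}. Local identifiability has been
tied to rank conditions in \cite{Ro} and, for a given set of BSS constraints,
to stabilizer groups in \cite{OM}. Finally, Lemma~\ref{lem:2} below is a form
of Billingsley's theorem that the symmetry group of a non-degenerate
distribution is compact \cite{Bi}. We prove it directly, by the classical
device of an ellipse of inertia. Our contribution is the alternative in
Lemma~\ref{lem:1} and the resulting proof of the theorem.

\section{Limits and Stability}
From now on $S=[s_1,s_2]^\T$ has a pdf $\f$ satisfying \eqref{eq:quad}, and
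$\eqd$ denotes equality in distribution. The letter $\bD$ stands for any of the
four sign matrices $\mathrm{diag}\{\pm1,\pm1\}$. Conditions \eqref{eq:quad} and
\eqref{eq:parity} then read
\begin{equation}
\bD S\eqd S,\qquad \bH(\bD Z)=\bD\bH(Z)\bD.
\label{eq:signs}
\end{equation}

\subsection{Limit in the Mean}
As in \cite{MSB}, limits and stability refer to the mean field of \eqref{eq:C},
\begin{equation}
\bar{\bC}_t=\bar{\bC}_{t-1}-\mu\bM(\bar{\bC}_{t-1})\bar{\bC}_{t-1},
\label{eq:mean}
\end{equation}
where $\bM(\bC)=\Exp[\bH(\bC S)]$. An invertible $\bC$ is an equilibrium when
$\bM(\bC)=0$. Since $\bM$ depends on $S$ only through its distribution,
\begin{equation}
\bR S\eqd S\quad\Longrightarrow\quad\bM(\bC\bR)=\bM(\bC).
\label{eq:inv}
\end{equation}

\subsection{Local Stability}
Writing $\bar{\bC}_t=\bC+\bDe_t$ near an equilibrium and keeping first order
terms gives
\begin{equation}
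\bDe_t=\bDe_{t-1}-\mu\,\bM'(\bC)[\bDe_{t-1}]\,\bC,
\label{eq:lin}
\end{equation}
where $\bM'(\bC)[\bDe]$ is the derivative of $\bM$ at $\bC$ applied to $\bDe$.
Following \cite{MSB}, we call $\bC$ \textit{stable} if this linearization
exists and, for all sufficiently small $\mu>0$, all its solutions tend to $0$.
The next lemma shows that only a continuous symmetry of the sources can stand
in the way of stability.

\begin{lemma}\label{lem:1}
At least one of the following holds.\\
(a) There is a smooth bounded $\bH$ satisfying \eqref{eq:parity} for which
\begin{equation}
\bM(\bI+\bDe)=\bDe+O(\|\bDe\|^2)\quad\text{as }\bDe\to0.
\label{eq:id}
\end{equation}
(b) There is a matrix $\bW\neq0$ such that $e^{\tau\bW}S\eqd S$ for all real
$\tau$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\noindent\textbf{Remark\,1:} In case (a) the non-mixing matrix $\bI$ is an
equilibrium and \eqref{eq:lin} becomes $\bDe_t=(1-\mu)\bDe_{t-1}$. Hence $\bI$
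is stable, and no stability criterion has to be checked.

\section{Non-Separable Sources}
We use the notion of non-separability introduced in \cite{MSB}.

\vskip0.1cm
\noindent\textbf{Definition:} \textit{The sources are separable if, for some
$\bH$ satisfying \eqref{eq:parity}, the recursion \eqref{eq:mean} has a stable
non-mixing equilibrium. Otherwise they are non-separable.}
\vskip0.1cm

Here $\bH$ may depend on $\f$, as does the one used in the proof in \cite{MSB}.
To understand case (b) of Lemma~\ref{lem:1} we need one fact: all linear
symmetries of the sources preserve a common ellipse.

\begin{lemma}\label{lem:2}
There is a positive definite diagonal matrix $\bP$ such that
$\bR^\T\bP\bR=\bP$ for every invertible $\bR$ with $\bR S\eqd S$.
\end{lemma}

\begin{proof}
With finite variances, the inverse covariance matrix will do. The Appendix
gives a proof for all $\f$.
\end{proof}

\begin{theorem}\label{th:2}
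Let $\f$ be any pdf satisfying \eqref{eq:quad}. The sources are non-separable
if and only if \eqref{eq:ell} holds almost everywhere for some function
$\omega$ and constants $K_1,K_2>0$.
\end{theorem}

\begin{proof}
The two lemmas are combined in the Appendix.
\end{proof}

If $\f$ is continuous then \eqref{eq:ell} holds everywhere. Indeed, for each
rotation $\bR$ of the ellipses, the continuous functions $\f(\bR s)$ and
$\f(s)$ agree almost everywhere, hence everywhere. Thus Theorem~\ref{th:2}
contains Theorem~\ref{th:1}.

\vskip0.1cm
\noindent\textbf{Remark\,2:} Theorem~\ref{th:2} remains true if ``stable''
means that the nonlinear recursion \eqref{eq:mean} converges to $\bC$ from all
nearby points. For elliptical $\f$ the proof shows that no invertible
equilibrium is isolated, whatever $\bH$ is. For any other $\f$ it provides
\eqref{eq:id}, so that exactly
$\bDe_t=(1-\mu)\bDe_{t-1}+O(\|\bDe_{t-1}\|^2)$. This gives local exponential
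convergence for every $0<\mu<2$.
\vskip0.1cm

The corollary of \cite{MSB} on independent sources also holds without
regularity, by Maxwell's classical argument.

\begin{corollary}
Two independent sources with symmetric pdfs are non-separable if and only if
both are Gaussian.
\end{corollary}

\begin{proof}
A Gaussian pair satisfies \eqref{eq:ell}. Conversely, under \eqref{eq:ell} we
can rescale the sources so that their characteristic function is
$\psi(u_1^2+u_2^2)$, with $\psi$ real, continuous and $\psi(0)=1$. Independence
gives $\psi(a+b)=\psi(a)\psi(b)$ for $a,b\geq0$. So $\psi$ is an exponential
and the sources are Gaussian.
\end{proof}

\section{Examples}
Consider first the mixture simulated in \cite{MSB}: the sources are independent
centered Gaussians with variances $(1,4)$ or $(4,1)$, each case having
probability $1/2$. Here $\Exp[s_i^2]=5/2$, $\Exp[s_i^4]=51/2$ and
$\Exp[s_1^2s_2^2]=4$. All moments are finite, so the construction behind
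Lemma~\ref{lem:1} can be carried out with polynomials. When $S$ is replaced by
$(\bI+\bDe)S$, the means of $z_1^2$, $z_2^2$, $z_1z_2^3$, $z_1^3z_2$ change, to
first order, by
\[
5\Delta_{11},\quad5\Delta_{22},\quad
\tfrac{51}{2}\Delta_{12}+12\Delta_{21},\quad
12\Delta_{12}+\tfrac{51}{2}\Delta_{21}.
\]
Solving for the entries of $\bDe$ shows that \eqref{eq:id} holds with
\begin{align*}
\h_{11}&=\tfrac15z_1^2-\tfrac12,&
\h_{12}&=\tfrac{2}{675}(17z_1z_2^3-8z_1^3z_2),\\
\h_{22}&=\tfrac15z_2^2-\tfrac12,&
\h_{21}&=\tfrac{2}{675}(17z_1^3z_2-8z_1z_2^3).
\end{align*}

Next take $S=r[\cos\theta,\sin\theta]^\T$ with $r$ and $\theta$ independent and
uniform on $[0,1]$ and $[-\pi,\pi]$, the non-separable example of \cite{MSB}.
Its pdf equals $1/(2\pi\|s\|)$ on the unit disc and $0$ outside. It is
unbounded and discontinuous, so A2 fails. Theorem~\ref{th:2} applies and
confirms the behavior observed in the simulation there.

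Finally, the Corollary covers two independent uniform sources, whose scores
vanish almost everywhere, and two independent Cauchy sources, which have no
mean. In both cases a smooth bounded $\bH$ makes $\bI$ stable.

\section{Conclusion}
We gave a short proof that, under quadrantal symmetry, the non-separable pairs
of sources are the elliptical ones, and we removed all regularity conditions on
the pdf. The theorem reduces to two facts: some algorithm is stable unless the
sources have a continuous linear symmetry, and every linear symmetry preserves
an ellipse.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:1}}
Call $\h:\mathbb{R}^2\to\mathbb{R}$ a test function if it is smooth with
compact support, and put $L_\h(\bDe)=\Exp[\nabla\h(S)^\T\bDe S]$. Taylor's
formula gives
\begin{equation}
\Exp[\h(S+\bDe S)]=\Exp[\h(S)]+L_\h(\bDe)+O(\|\bDe\|^2).
\label{eq:taylor}
\end{equation}
No moments are needed, because for $\|\bDe\|\leq1/2$ only values of $S$ in a
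fixed disc contribute. Since $L_\h$ is linear in $\h$, the $L_\h$ form a linear
space of linear functionals on the $2\times2$ matrices. Hence either
\textit{every} linear functional is some $L_\h$, or all the $L_\h$ vanish at a
common matrix $\bW\neq0$.

In the first case choose test functions $\g_{ij}$ with
$L_{\g_{ij}}(\bDe)=\Delta_{ij}$, and let $\bH_0(Z)$ have entries
$\g_{ij}(Z)-\Exp[\g_{ij}(S)]$. By \eqref{eq:taylor}, the function
$\bM_0(\bC)=\Exp[\bH_0(\bC S)]$ satisfies \eqref{eq:id}. To obtain the parities
\eqref{eq:signs}, average over the signs:
\[
\bH(Z)=\tfrac14\textstyle\sum_{\bD}\bD\bH_0(\bD Z)\bD.
\]
By \eqref{eq:inv}, $\bM_0(\bD(\bI+\bDe))=\bM_0(\bI+\bD\bDe\bD)$, so
\[
\bM(\bI+\bDe)=\tfrac14\textstyle\sum_{\bD}\bD\bM_0(\bI+\bD\bDe\bD)\bD
=\bDe+O(\|\bDe\|^2).
\]
This is (a).

In the second case let $\h$ be any test function. Then
$\h_\tau(Z)=\h(e^{\tau\bW}Z)$ is also one, and \eqref{eq:taylor} applied to
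$\h_\tau$ with $\bDe=e^{\epsilon\bW}-\bI$, $\epsilon\to0$, gives
\[
\frac{d}{d\tau}\Exp[\h(e^{\tau\bW}S)]=L_{\h_\tau}(\bW)=0.
\]
So $\Exp[\h(e^{\tau\bW}S)]=\Exp[\h(S)]$ for all $\tau$. Test functions
determine a distribution, and (b) follows.\qed

\subsection*{Proof of Lemma~\ref{lem:2}}
The function $\phi(u)=\Exp[\cos(u^\T S)]$ is continuous, equals $1$ at the
origin, and tends to $0$ at infinity by the Riemann--Lebesgue lemma. The set
$U=\{u:\phi(u)>1/2\}$ is therefore open, nonempty and bounded, and
\[
\bP=\int_U uu^\T du
\]
is finite and positive definite. If $\bR S\eqd S$ then
$\phi(\bR^\T u)=\phi(u)$, so $\bR^\T$ maps $U$ onto itself. Comparing areas
gives $|\det\bR|=1$, and the substitution $u\mapsto\bR^\T u$ in the integral
gives $\bP=\bR^\T\bP\bR$. The choice $\bR=\mathrm{diag}\{1,-1\}$ shows that
$\bP$ is diagonal.\qed

\subsection*{Proof of Theorem~\ref{th:2}}
For $\bP=\mathrm{diag}\{K_2,K_1\}$ with $K_1,K_2>0$, set
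$\bR_\theta=\bP^{-1/2}\bQ_\theta\bP^{1/2}$, where $\bQ_\theta$ is the rotation
by the angle $\theta$. Then \eqref{eq:ell} is equivalent to
\begin{equation}
\bR_\theta S\eqd S\quad\text{for all }\theta.
\label{eq:rot}
\end{equation}
Indeed, \eqref{eq:ell} says that $\bP^{1/2}S$ has a radial pdf, and
\eqref{eq:rot} that its distribution is rotation invariant. The former clearly
implies the latter, and for the converse one averages the pdf over all
rotations.

Suppose \eqref{eq:rot} holds, and let $\bC$ be an invertible equilibrium for
any $\bH$. By \eqref{eq:inv}, $\bM(\bC\bR_\theta)=0$ for all $\theta$. The
tangent of this curve of equilibria at $\theta=0$ is a nonzero constant
solution of \eqref{eq:lin}, whenever that linearization exists. So $\bC$ is not
stable, and the sources are non-separable.

Conversely, suppose the sources are non-separable. By Remark~1, case (a) of
Lemma~\ref{lem:1} is impossible, so $e^{\tau\bW}S\eqd S$ for some $\bW\neq0$
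and all $\tau$. With $\bP$ from Lemma~\ref{lem:2}, the matrices
$\bP^{1/2}e^{\tau\bW}\bP^{-1/2}$ are orthogonal. Their generator
$\bP^{1/2}\bW\bP^{-1/2}$ is thus skew-symmetric, so it equals
$c\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ with $c\neq0$.
Hence $e^{\tau\bW}=\bR_{c\tau}$, which gives \eqref{eq:rot}.\qed

\end{document}
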